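# A Superpolynomial Lower Bound for Ant Systems and Policy Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Ant systems for Markov Decision Processes (MDPs) evaluate whole policies, reinforce the good ones, and combine them by policy switching. Their analysis uses only that the dynamic programming operators are monotone contractions. We show that these properties cannot give a polynomial bound, however the pheromone is updated. There are monotone contractive models with $n$ states and two actions on which every randomized algorithm needs $n^{\Omega(\log n)}$ policy evaluations. This holds even if the algorithm sees the exact average value of each policy, all state-by-state comparisons between policies, and all improving actions. The same bound follows for finding the sink of an acyclic unique sink orientation of the $n$-cube, where the best previous bound known to us was almost quadratic and held only for deterministic algorithms. In contrast, we give an ant system that uses the numerical values of the states and needs only polynomially many evaluations.

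**Keywords:** Ant system, Markov decision process, policy switching, unique sink orientation, query complexity

## 1 Introduction

Chang, Gutjahr, Yang and Park [3] proposed to solve an MDP by a random search over its policies. In their algorithm ANT-PI, ants draw policies from a pheromone table, and the table is reinforced according to the average values of these policies. An elite policy is maintained by *policy switching* [2], which follows at each state the policy that is best at that state. Evolutionary policy iteration [4] uses the same information.

The convergence theorem of [3] gives no useful bound on the work required. Its authors expect that a moderate number of ants and iterations may suffice, because policies have a structure that general combinatorial problems lack: a policy that no single switch improves is optimal, and any set of policies can be merged into one that dominates them all. These facts hold in every monotone contractive model of dynamic programming [6]. We ask whether they are enough to make *some* search of this kind polynomial.

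With two actions per state, the question is closely related to finding the sink of an acyclic unique sink orientation (AUSO) of a cube [19], or the minimum of a completely unimodal function [11]. Randomized algorithms do this with $e^{O(\sqrt n)}$ evaluations [10]; see [20] for a recent analysis with more actions. Superpolynomial lower bounds are known for particular algorithms [7, 8, 15, 16] and for problems with less structure [1, 9]. For arbitrary algorithms on AUSOs, the best bound known to us is the $\Omega(n^2/\log n)$ of Schurr and Szabó [18], which applies only to deterministic algorithms.

Our main result is that the answer is negative. Every randomized policy search needs $n^{\Omega(\log n)}$ evaluations (Theorem 3.1), and so does every randomized algorithm for the sink of an AUSO (Corollary 3.1). We also identify information that removes the obstacle. Policy switching looks only at the signs of the differences $V^\pi(x)-V^{\pi'}(x)$. An ant system that uses their sizes needs only polynomially many evaluations (Theorem 4.1).

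Three earlier ideas enter the lower bound. Schurr and Szabó [18] delay an algorithm and then restart the problem in a subcube that it has not seen. Our recursion loses a constant factor in size and gains a polynomial factor in time, as in the diameter bound of Kalai and Kleitman [13]. We extend partial data to operators by a formula of McShane's type [17]. The new step is Lemma 3.3. It uses the fixed point of a truncated dynamic programming operator to hide better regions behind an arbitrary instance of the previous level, and this allows the delay to be applied recursively.

Section 2 gives the background, and Section 3 proves the lower bound. Section 4 presents the ant system that uses state values. Section 5 compares the two results and states their limits, and Section 6 concludes.

## 2 Background

### 2.1 Generalized Markov Decision Processes

Let $X$ be a set of $n$ states, $A$ a finite set of actions, and $\gamma\in(0,1)$ a discount factor. Put $H=1/(1-\gamma)$. For a vector $\Phi$, we write $\max\Phi$ for its largest entry and $\|\Phi\|$ for its supremum norm. Inequalities between vectors, and the addition of a scalar to a vector, are entrywise.

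A *generalized MDP* (compare [6, 14]) has, for each pair $(x,a)$, a cost $C(x,a)\in[0,1]$ and a monotone map $E_{x,a}:\mathbb R^X\to\mathbb R$ satisfying $E_{x,a}(0)=0$ and $E_{x,a}(\Phi+t)=E_{x,a}(\Phi)+t$. An ordinary MDP has $E_{x,a}(\Phi)=\sum_yP(y|x,a)\Phi(y)$. Worst-case expectations, risk measures and minimax expressions are other examples.

The maps $f_{x,a}(\Phi)=C(x,a)+\gamma E_{x,a}(\Phi)$ satisfy

$$f_{x,a}(\Phi)-f_{x,a}(\Phi')\le\gamma\max(\Phi-\Phi').\tag{1}$$

For a policy $\pi:X\to A$, the operator $T_\pi(\Phi)(x)=f_{x,\pi(x)}(\Phi)$ is therefore a monotone contraction. Its fixed point $V^\pi\in[0,H]^X$ is the value of $\pi$. There is a policy $\pi^*$ whose value $V^*$ satisfies $V^*\le V^\pi$ for all $\pi$ [6]. By (1),

$$V^\pi(x)-V^{\pi'}(x)\le\gamma\max(V^\pi-V^{\pi'})\quad\text{whenever }\pi(x)=\pi'(x).\tag{2}$$

For an initial distribution $\delta$, the average value is $J^\pi_\delta=\sum_x\delta(x)V^\pi(x)$. An action $a$ is *improving* for $\pi$ at $x$ if $f_{x,a}(V^\pi)<V^\pi(x)$, and then $x$ is *improvable*. By monotonicity, switching to an improving action does not raise any entry of the value, and switching to any other action does not lower any entry.

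Given a set $\Delta$ of policies, policy switching lets $\bar\pi(x)$ be the action at $x$ of a policy in $\Delta$ that minimizes $V^\pi(x)$. The vector $\Phi=\min_{\pi\in\Delta}V^\pi$ satisfies $T_{\bar\pi}\Phi\le\Phi$. Hence $V^{\bar\pi}\le\Phi$, exactly as in [3, Theorem 3.1].

### 2.2 Policy search

A *policy search algorithm* knows $X$, $A$, $\gamma$ and $\delta$, and learns about the model only by evaluating policies of its choice. An evaluation of $\pi$ returns:

1. the exact number $J^\pi_\delta$;
2. the sign of $V^\pi(x)-V^{\pi'}(x)$, for every state $x$ and every previously evaluated $\pi'$;
3. all improving actions of $\pi$.

The algorithm may use unlimited randomness, memory and computation. The class contains ANT-PI as given in Figure 1 of [3], with any number of ants, evaporation factor and reward function. It also contains evolutionary policy iteration, simulated annealing on $J_\delta$, and every variant of policy iteration whose switching rule depends only on the history of improving actions.

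An injective function $F:\{0,1\}^X\to\mathbb R$ is *completely unimodal* if it has exactly one local minimum on every face of the cube. Directing each edge toward the smaller value then gives an AUSO, that is, an acyclic orientation with exactly one sink in every face. A *vertex evaluation* returns the directions of the $n$ edges at a vertex.

## 3 The Lower Bound

### 3.1 Description of the construction

Throughout this section $A=\{0,1\}$, and $n$ is larger than a suitable absolute constant. We build the hard models from the following objects.

**Definition 3.1** *Let $Y\subseteq X$, $\mathcal P\subseteq\{0,1\}^Y$ and $0<\mu\le1/2$. A $\mu$-landscape on $\mathcal P$ gives each $\pi\in\mathcal P$ a score $F(\pi)\in[\mu,1-\mu]$ and a profile $h^\pi\in[-1,0]^Y$. Whenever $\pi\ne\pi'$ and $F(\pi)\ge F(\pi')$, we require, with $m=\max(h^\pi-h^{\pi'})$:*

*(L1) $F(\pi)-F(\pi')\ge\mu$;*

*(L2) $m\ge\mu$, and $h^\pi(x)-h^{\pi'}(x)\le m-\mu$ at every $x$ with $\pi(x)=\pi'(x)$.*

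*A state $x$ is a peak of $\pi$ if $h^\pi(x)=0$.*

The algorithm will see the scores but not the profiles. Peaks will turn out to be improvable states, so it suffices to make it hard to find a policy with few peaks.

Given a *secret* $\sigma\in\{0,1\}^Y$, we call $x$ *right* for $\pi$ if $\pi(x)=\sigma(x)$, and *wrong* otherwise. We choose several random blocks of states. A policy that is nearly right on one block enters a better region, where a fresh problem begins. The blocks and the secret are hidden behind a landscape of the previous level, called the base. They stay invisible as long as the queried policies have many peaks in the base. The algorithm must therefore defeat many independent bases in succession.

The construction is shown in Figure 1, and its steps are justified in the next three subsections. Its parameters are

$$k=\Big\lfloor\frac{\log_2n}{15}\Big\rfloor,\qquad b=\lceil n^{1/3}\rceil,\qquad\theta_j=\frac{32^{-j}}4,\qquad\mu_j=2^{-9^jn^2}.$$

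$\mathrm{Level}_j(Y)$ is defined for $0\le j\le k$ and $|Y|\ge2^{j-k}n$.

---

**$\mathrm{Level}_0(Y)$:** Draw a uniform secret $\sigma$. Number the subsets of $Y$ from 1, in order of nondecreasing size. If $Z$ is the set of wrong states of $\pi$, let $F(\pi)$ be the number of $Z$ divided by $2^{n+1}$. Let $h^\pi$ be $0$ on $Z$ and $-1$ elsewhere.

**$\mathrm{Level}_j(Y)$, $j\ge1$:** Set $s=\lfloor|Y|/(4b)\rfloor$ and $q=\lceil\theta_{j-1}s/4\rceil$. Return $\mathrm{Node}(Y,2b)$.

**$\mathrm{Node}(Y',d)$:** If $d=0$, the node is *terminal* and returns $\mathrm{Level}_0(Y')$. Otherwise:

- **Data Generation:** Draw independently a uniform secret $\sigma\in\{0,1\}^{Y'}$, a uniform sequence of disjoint blocks $S_1,\dots,S_d\subseteq Y'$ of size $s$, and a base $\mathrm{Level}_{j-1}(Y')$.

- **Core:** Let $\mathcal C$ be the set of policies with at least $q$ wrong states in every block. Apply Lemma 3.3 to the base to obtain a landscape $(F_0,h_0)$ on $\mathcal C$.

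- **Children:** For $i=1,\dots,d$, put $R_i=S_1\cup\dots\cup S_i$ and generate $(F_i,h_i)=\mathrm{Node}(Y'\setminus R_i,\,d-i)$ with fresh randomness.

- **Types:** A policy outside $\mathcal C$ has type $(i,Z)$ if $S_i$ is its first block with fewer than $q$ wrong states, and $Z$ is its set of wrong states in $R_i$. We say that it *branches* to child $i$. Number the types from 0, by increasing $i$ and then by nondecreasing $|Z|$.

- **Merge:**
  - For $\pi\in\mathcal C$, set $F(\pi)=(2^n+F_0(\pi))/2^{n+1}$ and $h^\pi=h_0^\pi/2$.
  - For $\pi$ of type $(i,Z)$ with number $N$, set $F(\pi)=(N+F_i(\pi))/2^{n+1}$. Let $h^\pi$ be $0$ on $Z$, $-1$ on $R_i\setminus Z$, and $h_i^\pi/2$ on $Y'\setminus R_i$. Here $F_i$ and $h_i$ are applied to the restriction of $\pi$.

Figure 1: Generation of the hard landscapes

---

Every node of $\mathrm{Level}_j(Y)$ has $|Y'|\ge|Y|-2bs\ge|Y|/2$. Thus its blocks fit in $Y'$, and its base is defined. Choices left open in Figure 1 and in Lemma 3.3 are made by a fixed rule from the data of the node concerned.

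### 3.2 Model generation

We first record what condition (L2) says about the scores.

**Lemma 3.1** *In a landscape on $\{0,1\}^Y$, the function $F$ is completely unimodal, and switching the action at a peak lowers $F$.*

**Proof:** Let $\pi'$ be $\pi$ with the action at $x$ switched. If $F(\pi')>F(\pi)$, then by (L2) the maximum of $h^{\pi'}-h^\pi$ is positive and is attained at $x$. In that case $h^\pi(x)<0$, so $x$ is not a peak.

Now suppose that a face contains $\pi$ and a policy $\pi''$ of smaller score. Let $x$ maximize $h^\pi-h^{\pi''}$. By (L2), $\pi(x)\ne\pi''(x)$, so the neighbor $\pi'$ lies in the face.

If $F(\pi')>F(\pi)$, then $x$ maximizes both $h^{\pi'}-h^\pi$ and $h^\pi-h^{\pi''}$. It then maximizes their sum $h^{\pi'}-h^{\pi''}$, which contradicts (L2) because $\pi'(x)=\pi''(x)$. So $\pi$ is not a local minimum of the face. ∎

The next lemma turns a landscape into dynamic programming operators. We use it both inside the recursion and for the final model.

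**Lemma 3.2** *Take a $\mu$-landscape on $\{0,1\}^Y$, numbers $t_\pi\in[0,1]$, and $\gamma\in[1-\mu^2/4,1)$. Define*

$$V^\pi=h^\pi+\frac{3F(\pi)}\mu+t_\pi,\qquad f_{x,a}(\Phi)=\max_{\pi:\,\pi(x)=a}\big\{V^\pi(x)-\gamma\max(V^\pi-\Phi)\big\}.$$

*Each $f_{x,a}$ is monotone and satisfies $f_{x,a}(\Phi+t)=f_{x,a}(\Phi)+\gamma t$, hence also (1). Moreover $|f_{x,a}(0)|\le4/\mu$ and $f_{x,\pi(x)}(V^\pi)=V^\pi(x)$. If $F(\pi)>F(\pi')$, then $V^\pi\ge V^{\pi'}+1$.*

**Proof:** Monotonicity and the translation identity are immediate. All entries of $V^\pi$ lie in $[0,4/\mu]$, which bounds $f_{x,a}(0)$. The last assertion follows from (L1).

We check that these vectors satisfy (2). Let $\pi(x)=\pi'(x)$ and $m=\max(V^\pi-V^{\pi'})$. If $F(\pi)>F(\pi')$, then $0<m\le4/\mu$, and (L2) gives

$$V^\pi(x)-V^{\pi'}(x)\le m-\mu\le\gamma m.$$

Otherwise $m\le0$, and $V^\pi(x)-V^{\pi'}(x)\le m\le\gamma m$.

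By (2), every term in the maximum defining $f_{x,\pi'(x)}(V^{\pi'})$ is at most $V^{\pi'}(x)$. The term $\pi=\pi'$ attains this value. ∎

### 3.3 Hiding the blocks

A policy in the core must have wrong peaks in every block, since these are what make it consistent with the better regions. In the base, only some policies have this property. The following lemma repairs all the others while keeping the scores of those that have it.

**Lemma 3.3** *Let $(F,h)$ be a $\mu$-landscape on $\{0,1\}^Y$ with $\mu\le4^{-n}$. Fix a secret $\sigma$, blocks $S_1,\dots,S_d\subseteq Y$ with $d\ge1$, and an integer $q\ge1$. Let $\mathcal C$ be the set of policies with at least $q$ wrong states in every block. Call $\pi$ covered if it has at least $q$ wrong peaks in every block. Then there is a $\mu^8$-landscape $(F_0,h_0)$ on $\mathcal C$ such that:*

*(a) every $\pi\in\mathcal C$ has at least $q$ wrong peaks of $h_0^\pi$ in every block;*

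*(b) $h_0^\pi(x)\le-\mu^8$ whenever $x$ is right for $\pi$;*

*(c) $F_0(\pi)=F(\pi)$ for every $\pi$ that is covered in $(F,h)$.*

**Proof:** Apply Lemma 3.2 with $t_\pi=0$ and $\gamma=1-\mu^2/4$. Put

$$c=\frac{\mu^2}{32},\qquad\tau=\frac{c}{n2^{n+3}}.$$

Let $c_x\in[c,2c]$, for $x\in Y$, be numbers to be chosen in Step 3.

*Step 1: a truncated operator.* For $\pi\in\mathcal C$ and $\Phi\in\mathbb R^Y$, take in each block the $q$th largest of the numbers $f_{x,\pi(x)}(\Phi)$, as $x$ ranges over the wrong states of that block. Let $M_\pi(\Phi)$ be the smallest of these $d$ numbers. Define

$$\Psi_\pi(\Phi)(x)=\min\{f_{x,\pi(x)}(\Phi),\,M_\pi(\Phi)\}-c_x\mathbf 1\{\pi(x)=\sigma(x)\}.\tag{3}$$

Order statistics are nonexpansive in the supremum norm, so $\Psi_\pi$ is a $\gamma$-contraction. Let $w^\pi$ be its fixed point, and put $M^\pi=M_\pi(w^\pi)$. Then

$$\|w^\pi\|\le\frac{4/\mu+1}{1-\gamma}\le\frac{20}{\mu^3}.$$

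Equation (3) gives the following facts.

- (i) Every block has at least $q$ wrong states $x$ with $f_{x,\pi(x)}(w^\pi)\ge M^\pi$. At these states $w^\pi(x)=M^\pi$. In particular, $M^\pi=\max w^\pi$.
- (ii) At every right state, $w^\pi(x)\le M^\pi-c$.

*Step 2: covered policies keep their order.* If $\pi$ is covered, then $M_\pi(V^\pi)=\max V^\pi$. Hence $\|\Psi_\pi(V^\pi)-V^\pi\|\le2c$, and

$$\|w^\pi-V^\pi\|\le\frac{2c}{1-\gamma}=\frac14.$$

By the last assertion of Lemma 3.2, covered policies with $F(\pi)>F(\pi')$ satisfy $w^\pi>w^{\pi'}$.

*Step 3: separation.* We choose the $c_x$ so that

$$\|w^\pi-w^{\pi'}\|>\tau\quad\text{for all distinct }\pi,\pi'\in\mathcal C.\tag{4}$$

Draw them independently and uniformly from $[c,2c]$. The function

$$g_x(\Phi)=\min\{f_{x,\sigma(x)}(\Phi),\max\Phi\}-\Phi(x)$$

is 2-Lipschitz. By (3) and (i), $g_x(w^{\pi'})=c_x$ whenever $x$ is right for $\pi'$.

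Two distinct policies have a state $x$ that is wrong for one of them, say $\pi$, and right for the other. If (4) fails for this pair, then $|c_x-g_x(w^\pi)|\le2\tau$. Since $x$ is wrong for $\pi$, the vector $w^\pi$ does not depend on $c_x$. This event therefore has probability at most $4\tau/c$. A union bound over the at most $n2^n$ pairs $(\pi,x)$ shows that (4) holds with probability at least $1/2$. Fix such a choice.

*Step 4: comparison of two policies.* Order $\mathcal C$ by $\sum_xw^\pi(x)$, breaking ties arbitrarily. Let $\pi$ come after $\pi'$, and put $m=\max(w^\pi-w^{\pi'})$. The entries of $w^\pi-w^{\pi'}$ have a nonnegative sum, so (4) gives $m\ge\tau/n$. Put $\kappa=(1-\gamma)\tau/n$. Then $\kappa\le c$ and $\gamma m\le m-\kappa$.

We claim that

$$M^\pi-M^{\pi'}\le m-\kappa.\tag{5}$$

Take a block that attains the minimum defining $M^{\pi'}$. In this block, take $q$ states supplied by (i) for $\pi$. There are two cases.

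- One of these states, $x$, is right for $\pi'$. Then (ii) gives
$$m\ge w^\pi(x)-w^{\pi'}(x)\ge M^\pi-M^{\pi'}+c.$$
- All $q$ states are wrong for $\pi'$. As there are two actions, $\pi$ and $\pi'$ agree at them. By (1), $f_{x,\pi'(x)}(w^{\pi'})\ge M^\pi-\gamma m$ at all $q$ states. Hence $M^{\pi'}\ge M^\pi-\gamma m$.

Both cases give (5). At any state with $\pi(x)=\pi'(x)$, equations (1), (3) and (5) now yield

$$w^\pi(x)-w^{\pi'}(x)\le\max\{\gamma m,\,M^\pi-M^{\pi'}\}\le m-\kappa.\tag{6}$$

*Step 5: the new landscape.* Set

$$h_0^\pi=\frac{\mu^3}{40}\,(w^\pi-M^\pi)\in[-1,0]^Y.$$

For the order of Step 4, inequalities (5) and (6) give the two parts of (L2) with margin

$$\frac{\mu^3\kappa}{40}=\frac{\mu^7}{40n^22^{n+10}}\ge\mu^8.$$

Facts (i) and (ii) give (a) and (b).

By Step 2, the covered policies occur in the order of their old scores. Let them keep these scores, which gives (c). Together with 0 and 1, these scores cut $[0,1]$ into intervals of length at least $\mu$. Give the remaining policies equally spaced scores in the interiors of the appropriate intervals, respecting the order. The spacing is at least $\mu/(2^n+1)\ge\mu^8$, which proves (L1) and the required range of $F_0$. ∎

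### 3.4 Merging the core and the children

**Lemma 3.4** *$\mathrm{Level}_j(Y)$ is always a $\mu_j$-landscape on $\{0,1\}^Y$. For $j\ge1$, a policy that branches at most $b$ times before reaching a core or a terminal node has at least $\theta_j|Y|$ peaks.*

**Proof:** In $\mathrm{Level}_0$, if $F(\pi)>F(\pi')$, then some state is wrong for $\pi$ and right for $\pi'$. The difference of the profiles is 1 there, and it is 0 wherever the policies agree. So $\mathrm{Level}_0$ is a $2^{-n-1}$-landscape, and hence a $\mu_0$-landscape.

Let $j\ge1$. Suppose that the core and the children of a node are $\nu$-landscapes, with $\nu\le\mu_{j-1}^8$. We show that the node is a $2^{-n-1}\nu$-landscape.

There are at most $2^n$ types, so (L1) and the range of $F$ follow directly from Figure 1. If two policies both lie in the core, or have the same type, then (L2) is inherited with margin $\nu/2$. In the second case their profiles agree on $R_i$, and we use the condition $m\ge\nu$ of the child.

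It remains to consider $\pi'$ of type $(i,Z')$ and $\pi$ in the core or of a later type. Some state of $R_i$ is a wrong peak of $\pi$ and is right for $\pi'$:

- If $\pi$ is in the core or branches to a later child, it has at least $q$ wrong peaks in $S_i$, while $\pi'$ has fewer than $q$ wrong states there.
- If $\pi$ has type $(i,Z)$, then $Z\ne Z'$ and $|Z|\ge|Z'|$, so $Z\not\subseteq Z'$.

Thus $\max(h^\pi-h^{\pi'})=1$. Now let $\pi(x)=\pi'(x)$.

- If $x\notin R_i$, the difference at $x$ is at most $1/2$.
- If $x\in R_i$ is wrong, the difference is at most 0.
- If $x\in R_i$ is right, then $h^\pi(x)\le-\nu/2$, by Lemma 3.3(b) or by the merge step. The difference is at most $1-\nu/2$.

This proves (L2).

The cores and terminal nodes are $\mu_{j-1}^8$-landscapes, and the tree of nodes has depth $2b$. Since $2^{-2b(n+1)}\ge\mu_{j-1}$, the root has margin at least $\mu_{j-1}^9=\mu_j$.

Finally, branching to child $i$ uses up $i$ blocks and contributes at least $(i-1)q$ peaks. A core with $d$ blocks contributes at least $dq$ peaks. A policy that branches $r\le b$ times therefore has at least $(2b-r)q\ge bq$ peaks. Since $s\ge|Y|/(8b)$, we have $bq\ge\theta_{j-1}|Y|/32=\theta_j|Y|$. ∎

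### 3.5 Number of evaluations

Call a policy of $\mathrm{Level}_j(Y)$ *narrow* if it has fewer than $\theta_j|Y|$ peaks. Put $\eta=\exp(-n^{1/3}/32)$.

**Lemma 3.5** *An algorithm that makes at most $b^j$ adaptive queries to the score function of $\mathrm{Level}_j(Y)$ queries a narrow policy with probability at most $n^{2j}\eta$.*

**Proof:** By fixing its random choices, we may assume that the algorithm is deterministic. We use induction on $j$.

For $j=0$ there is one query. Its number of peaks is binomial with mean $|Y|/2$. By Chernoff's bound, it is narrow with probability at most $e^{-|Y|/16}\le\eta$.

Let $j\ge1$. In the rest of the proof, "node" means a node of this level, not one inside a base.

*A fixed policy is usually covered.* Fix the base of a node and a policy that is not narrow in that base. The number of its wrong peaks in a given block has mean at least $\theta_{j-1}s/2$. Chernoff's bound applies to this number, because sampling without replacement does not increase the expectation of a convex function of the sample sum [12, Theorem 4]. Also,

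$$\theta_{j-1}s\ge\frac{32^{1-j}}4\cdot\frac{2^{j-k}n}{8b}\ge\frac{32^{-k}n}{b}\ge\frac{n^{1/3}}2.$$

There are at most $2b$ blocks. Over the choice of the blocks and the secret, we therefore have

$$\Pr\{\text{the policy is not covered}\}\le2b\,e^{-\theta_{j-1}s/16}\le2b\eta.\tag{7}$$

*Opening the nodes.* For the analysis, declare all nonterminal nodes *closed* at the start, and route each query from the root as follows.

- At a terminal node, the query stops.
- At an open node, the query stops if it lies in the core. Otherwise it moves to the child to which it branches.
- An arrival at a closed node is a *visit*. If the query is covered there, it stops. Otherwise the node becomes open, and routing continues by the preceding rule.

Say that a node opens *early* if it opens at one of its first $b^{j-1}$ visits.

As long as no node has opened early, each open node has stopped at least $b^{j-1}$ queries. Then at most $b$ nodes are open. Every visited node is the root or a child of an open node, so at most $1+2b^2$ nodes have been visited.

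Queries branch only at open nodes. By Lemma 3.4, if no node opens early, then no query is narrow. It thus suffices to bound the probability that one of the first $1+2b^2$ visited nodes opens early.

*One node.* Fix a nonterminal node $v$, and condition on the data of all nodes outside its subtree. This determines the state set of $v$ and the run up to the first visit to $v$. In particular, it determines whether $v$ is among the first $1+2b^2$ visited nodes. The base, blocks and secret of $v$ still have their original independent distributions.

By Lemma 3.3(c), the score at $v$ of a covered policy is

$$\frac{2^n+F_{\rm base}(\pi)}{2^{n+1}}.$$

Define an auxiliary algorithm for the base. It simulates the run using the conditioned data, and it answers every arrival at $v$ by this formula. It stops after $b^{j-1}$ arrivals, or when the simulated run ends or cannot continue.

The queries of the auxiliary algorithm do not depend on the blocks or the secret of $v$. They coincide with the true visits up to and including the first visit that is not covered.

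By induction, none of these queries is narrow in the base, except with probability $n^{2j-2}\eta$. Conditional on the base, we may apply (7) to each of them. Hence $v$ opens early with conditional probability at most $(n^{2j-2}+2b^j)\eta$.

Summing over the nodes, the probability of a narrow query is at most

$$(1+2b^2)(n^{2j-2}+2b^j)\eta\le n^{2j}\eta.\qquad∎$$

We can now state the main result.

**Theorem 3.1** *For every sufficiently large $n$, every initial distribution $\delta$, and every $\gamma\in[1-2^{-n^3},1)$, there is a distribution over generalized MDPs with $n$ states and two actions that has the following property.*

*Let a randomized policy search algorithm make at most*

$$n^{(\log_2n)/50}$$

*evaluations. With probability at least $1-\exp(-n^{1/4})$, every policy $\pi$ that it evaluates or outputs has at least $n^{2/3}/4$ improvable states and satisfies $V^\pi>V^*+2^{-n^3}$.*

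**Proof:** Draw $(F,h)=\mathrm{Level}_k(X)$ and put $\mu=\mu_k$. Since $9^k\le n^{1/3}$, we have $\mu\ge2^{-n^{7/3}}$, and so $\gamma\ge1-\mu^2/4$. Apply Lemma 3.2 with

$$t_\pi=-\sum_x\delta(x)h^\pi(x),$$

and denote its vectors and maps by $\hat V^\pi$ and $\hat f_{x,a}$. With $\lambda=\mu/8$, define

$$C(x,a)=\frac12+\lambda\hat f_{x,a}(0),\qquad E_{x,a}(\Phi)=\frac\lambda\gamma\Big(\hat f_{x,a}(\Phi/\lambda)-\hat f_{x,a}(0)\Big).$$

This is a generalized MDP. Substitution in the fixed point equation gives

$$V^\pi=\lambda\hat V^\pi+\frac H2,\qquad J^\pi_\delta=\frac38F(\pi)+\frac H2.$$

Moreover, $F(\pi)>F(\pi')$ implies $V^\pi\ge V^{\pi'}+\lambda$.

The scores therefore determine the average values and all state-by-state comparisons. A state is improvable exactly when switching its action lowers $F$. So one evaluation can be simulated with $n+1$ queries to $F$. We add one query for the output policy. For large $n$, the total number of queries is at most

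$$(n+1)\,n^{(\log_2n)/50}+1\le n^{k/3}\le b^k.$$

By Lemma 3.5, no queried policy is narrow, except with probability $n^{2k}\eta\le\exp(-n^{1/4})$. A policy that is not narrow has at least $\theta_kn\ge n^{2/3}/4$ peaks, and these are improvable by Lemma 3.1. Such a policy does not minimize $F$. Hence $V^\pi\ge V^*+\lambda>V^*+2^{-n^3}$. ∎

**Corollary 3.1** *Every randomized algorithm that finds the sink of every AUSO of the $n$-cube with probability at least $1/2$ needs $n^{\Omega(\log n)}$ vertex evaluations. The same bound holds for minimizing a completely unimodal function from its exact values.*

**Proof:** By Lemma 3.1, the score function of $\mathrm{Level}_k(X)$ is completely unimodal. Its minimizer has no peaks, so it is narrow. A vertex evaluation costs $n+1$ queries to the scores. Now apply Lemma 3.5. ∎

## 4 ANT-SV: Using the state values

Suppose now that an evaluation returns the whole vector $V^\pi$. The algorithm ANT-SV in Figure 2 works for every generalized MDP and every finite action set. It uses one ant per iteration and keeps its elite policy by policy switching.

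The algorithm removes a fixed fraction of a set of candidates at each step, working from a balanced point. This idea is taken from Chen, Li and Yannakakis [5], who find a fixed point of a contraction by evaluating it at points of their choice. Here the algorithm cannot choose the point. It chooses a policy, and the model determines the vector that is returned.

For $z\in\mathbb R^X$, define the $n+1$ sectors

$$K_0(z)=\{W:W\ge z\},\qquad K_x(z)=\{W:z(x)-W(x)=\max(z-W)\ge0\},\quad x\in X.$$

The next lemma is a form of the tropical centerpoint theorem. We include its short proof.

**Lemma 4.1** *For every finite nonempty multiset in $\mathbb R^X$, there is a point $z$ such that each sector contains at least a fraction $1/(n+1)$ of the multiset.*

**Proof:** Let $W$ be uniform on the multiset, and consider

$$G(z)=\mathbb E\,\max\{0,\max(z-W)\}-\frac1{n+1}\sum_xz(x).$$

Up to a bounded term, $G(z)$ is the maximum minus the mean of the $n+1$ numbers $0$ and $z(x)$, $x\in X$. So $G(z)\to\infty$ as $\|z\|\to\infty$, and $G$ has a minimizer $z$.

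The one-sided derivative of $G$ in the direction of the $x$th unit vector is $\Pr\{W\in K_x(z)\}-1/(n+1)$. In the direction $(-1,\dots,-1)$ it is $\Pr\{W\in K_0(z)\}-1/(n+1)$. All of these are nonnegative at a minimizer. ∎

---

**Ant System with State Values (ANT-SV)**

- **Initialization:** Given $\epsilon\in(0,H]$, set $\zeta=\epsilon/(2H)$. The candidates are all pairs $(W,\pi')$, where $W\in[0,2H]^X$ has entries in $\zeta\mathbb Z$ and $\pi'$ is a policy.

- **Repeat** until no candidate remains:
  - **Pheromone Update:** Apply Lemma 4.1 to the vectors $W$ of the candidates, counted with multiplicity, to obtain $z$. The pheromone on $(x,a)$ is the number of candidates with $W\in K_x(z)$ and $\pi'(x)=a$.
  - **Policy Generation:** At each state, the ant takes an action with the most pheromone. Evaluate the resulting policy $\pi$.
  - **Elimination:** Remove $(W,\pi')$ if $V^\pi\le W$, or if $\pi'(x)=\pi(x)$ at some state $x$ that maximizes $V^\pi-W$.

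- **Elite Policy Generation:** Output the policy obtained by policy switching from all evaluated policies.

Figure 2: Ant System with State Values (ANT-SV)

---

**Theorem 4.1** *On every generalized MDP, ANT-SV outputs a policy $\bar\pi$ with $V^{\bar\pi}\le V^*+\epsilon$. The number of evaluations is at most*

$$1+n(n+1)|A|\ln\frac{5|A|H^2}\epsilon.$$

**Proof:** There are initially at most $(5|A|H^2/\epsilon)^n$ candidates. Consider one iteration.

If $V^\pi\le z$, then all candidates with $W\in K_0(z)$ are removed. Otherwise let $x$ maximize $V^\pi-z$. For $W\in K_x(z)$, this state also maximizes $z-W$, and hence $V^\pi-W$. So all candidates counted by the pheromone on $(x,\pi(x))$ are removed. In both cases, a fraction of at least $1/((n+1)|A|)$ of the candidates disappears. This gives the bound on the number of evaluations.

Now consider the candidate $(W,\pi^*)$ with

$$V^*+\epsilon-\zeta<W\le V^*+\epsilon.$$

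Suppose that an evaluated policy does not satisfy $V^\pi\le W$. Then $m=\max(V^\pi-V^*)>\epsilon/2$. Every maximizer $x$ of $V^\pi-W$ satisfies

$$V^\pi(x)-V^*(x)>m-\zeta\ge\gamma m.$$

By (2), $\pi(x)\ne\pi^*(x)$, so the candidate survives this iteration.

Since the candidate is eventually removed, some evaluated policy satisfies $V^\pi\le W\le V^*+\epsilon$. Policy switching returns a policy that is at least as good at every state. ∎

## 5 Complexity issue

Take two actions, $\gamma=1-2^{-n^3}$ and $\epsilon=2^{-n^3}$. By Theorem 4.1, every such model is solved to accuracy $\epsilon$ with $O(n^5)$ evaluations when the state values are available. By Theorem 3.1, $n^{\Omega(\log n)}$ evaluations are needed when one sees only average values, comparisons and improving actions. ANT-PI already computes the state values in its evaluation step. Thus it discards information that is worth a superpolynomial factor. Its parallel rollout variant in [3, Section 5] applies the operators directly and is not covered by the lower bound.

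A discount factor close to 1 is necessary for the lower bound. With two actions, ordinary policy iteration is a policy search algorithm, and it reaches accuracy $\epsilon$ in $O(H\log(H/\epsilon))$ evaluations.

Both theorems count evaluations only. ANT-SV, as described, does an exponential amount of computation between evaluations. The hard models have nonlinear minimax operators with exponentially long descriptions. We therefore claim no lower bound for ordinary MDPs, or for games given explicitly. For ordinary MDPs, the consequence is that any polynomial bound for a policy search algorithm, uniform in $\gamma$, must use more than monotonicity and contraction.

## 6 Concluding Remarks

The absence of local optima in every face, even together with policy switching, does not allow a polynomial search over policies. The randomized query complexity of finding the sink of an AUSO now lies between $n^{\Omega(\log n)}$ and $e^{O(\sqrt n)}$. Our construction loses a constant factor in the density of peaks at each level, which limits it to $O(\log n)$ levels. A stronger bound by this method would have to avoid that loss.

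It also remains open whether Theorem 3.1 holds when every $E_{x,a}$ is convex, as in robust MDPs. The truncation in (3) does not preserve convexity.
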